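\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\renewenvironment{proof}{{\it Proof.}~~}{\hfill$\square$}

\title{\LARGE \bf Persistent Excitation Does Not Ensure Clustering\\ with Rescaled Weights: Critical Exponents on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study first-order cooperative systems with Motsch--Tadmor rescaling and an influence function that vanishes linearly at the confidence radius. Each directed link is served for a fraction $\rho$ of every time window of length $T$. We prove that, for all $T>0$ and $\rho<1$, suitably large systems have periodic solutions of arbitrarily large amplitude. On the real line, we find the smallest number of agents for which clustering can fail as $T\to0$, up to logarithmic factors. It is $T^{-1}$ for $\rho<1/2$, $T^{-2}$ for $1/2<\rho<2/3$, and $T^{-3}$ for $2/3<\rho<1$.
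\end{abstract}

\section{INTRODUCTION}

A basic question about networks of interacting agents is how much of their collective behaviour survives unreliable communication. Consensus is known to be very robust in this respect. In bounded confidence models \cite{HK,MT14}, agents ignore distant opinions, and the expected outcome is \textit{clustering} rather than consensus. Its robustness is the subject of this article.

We consider $N\ge2$ agents in $\R^d$ evolving by
\begin{equation}\label{e-ODE}
\dot x_i=\frac1{d_i}\sum_{j=1}^N M_{ij}(t)\phi_{ij}\,(x_j-x_i),\qquad d_i:=\sum_{j=1}^N\phi_{ij},
\end{equation}
where $\phi_{ij}=\phi(|x_i-x_j|)$. The factor $1/d_i$ is the rescaling of Motsch and Tadmor \cite{MT11}. The measurable weights $M_{ij}:[0,+\infty)\to[0,1]$ describe link failures, and they need not be symmetric.

\begin{definition}
The weights are \textit{persistently excited} with window $T$ and service ratio $\rho\in(0,1]$ if, for all $i,j$,
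\begin{equation}\label{PE}\tag{PE}
\int_t^{t+T}M_{ij}(s)\,ds\ge\rho T\qquad\forall t\ge0 .
\end{equation}
\end{definition}

Ancona, Bentaibi and Rossi \cite{ABR} proved that \eqref{PE} gives consensus for all $N,T,\rho$, if $\phi$ is Lipschitz and positive up to the initial diameter. The positivity is their hypothesis (H2). Later works provide rates \cite{ABR2,ABR3} and weaker conditions on the weights \cite{BCGR,CCP}, again with consensus as the goal. We ask what remains of the result of \cite{ABR} without (H2). Throughout the article we assume:

\smallskip
\noindent{\bf (H1)} $\phi$ is Lipschitz continuous.

\noindent{\bf (H2')} $\phi>0$ on $[0,1)$, $\phi=0$ on $[1,+\infty)$, and the limit $\beta:=\lim_{r\uparrow1}\phi(r)/(1-r)$ exists and is positive.
\smallskip

The simplest example is $\phi(r)=(1-r)_+$. We say that a solution \textit{clusters} if each $x_i(t)$ converges, and any two limits either coincide or are at distance at least $1$.

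Without failures, all solutions cluster \cite{HT,JM}. By the cut-balance theorem \cite{HT}, the same holds under \eqref{PE} if the weights are symmetric or bounded away from zero. Martin and Hendrickx \cite{MH} only require reciprocity on time intervals, but their condition concerns the products $M_{ij}\phi_{ij}/d_i$ and does not follow from \eqref{PE}. The non-convergent examples in \cite{Moreau,MH} use unbounded waiting times or unbounded interactions. The recent ones in \cite{ET,HOW} are in discrete time and use agent-dependent radii. Here the radius is common to all agents, and failures are as short and as rare as one likes.

Our first result shows that no service ratio below $1$ ensures convergence for all $N$. Set
\[
\rho_0=0,\qquad\rho_1=\tfrac12,\qquad\rho_2=\tfrac23,\qquad\rho_3=1 .
\]

\begin{theorem}\label{thm:ex}
Assume (H1), (H2'), and let $d\ge1$.

(a) For all $T,\mathcal A>0$ and $\rho\in(0,1)$, there exist $N$, weights satisfying \eqref{PE}, and a periodic solution of \eqref{e-ODE} in which one agent sweeps a segment of length at least $\mathcal A$.

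(b) Let $\gamma\in\{1,2,3\}$ and $\rho<\rho_\gamma$. There is $C=C(\phi,\rho)$ such that, for all small $T$, system \eqref{e-ODE} has a non-constant $T$-periodic solution for some $N\le CT^{-\gamma}\log^2(1/T)$ and some weights satisfying \eqref{PE}.
\end{theorem}

Our second result shows that, on the line, all three exponents and both thresholds are optimal.

\begin{theorem}\label{thm:low}
Assume (H1), (H2'), and let $d=1$. Let $\gamma\in\{1,2,3\}$ and $\rho>\rho_{\gamma-1}$. There is $c=c(\phi,\rho)>0$ such that, if \eqref{PE} holds and $N\le cT^{-\gamma}$, then every solution of \eqref{e-ODE} clusters.
\end{theorem}

Hence the smallest number $N_c$ of agents for which clustering can fail on the line satisfies
\[
\lim_{T\to0}\frac{\log N_c}{\log(1/T)}=
\begin{cases}
1&\text{for }0<\rho<1/2,\\
2&\text{for }1/2<\rho<2/3,\\
3&\text{for }2/3<\rho<1.
\end{cases}
\]
In particular, raising the service ratio from $70\%$ to $99.9\%$ does not improve the exponent.

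The thresholds have an informal explanation. A large group stays at rest by ignoring the agents that briefly enter its range. These agents must be pulled out again by a helper, and the helper must be pulled back in turn. Each of these three links can be ignored for a fraction $1-\rho$ of the time. Two such outages cover a window when $\rho\le1/2$, and three do when $\rho\le2/3$. Above $2/3$ the pulls must be balanced, and this needs larger groups. Groups of different sizes are also used in \cite{HOW}.

Section \ref{s-model} collects general properties of the model. Sections \ref{s-ex} and \ref{s-low} contain the proofs of Theorems \ref{thm:ex} and \ref{thm:low}. Section \ref{s-end} lists open questions.

\section{Opinion formation with bounded confidence}\label{s-model}

A solution on a line is also a solution in $\R^d$, so we take $d=1$ from now on. Define $\psi(r):=(\min\{r,1-r\})_+$ for $r\in\R$. By (H1) and (H2'), there are $\kappa,K>0$ such that, for $r\ge0$,
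\begin{equation}\label{e-phi}
\begin{gathered}
\kappa(1-r)_+\le\phi(r)\le K(1-r)_+,\\
\tfrac\kappa2\psi(r)\le r\phi(r)\le K\psi(r).
\end{gathered}
\end{equation}
We have $\psi(r)=\psi(1-r)$ and, for $s\ge0$,
\begin{equation}\label{e-tent}
\begin{aligned}
\psi(r+s)&\le\psi(r)+s\mathbf 1_{\{-s<r<1/2\}},\\
\psi(r-s)&\le\psi(r)+s\mathbf 1_{\{1/2<r<1+s\}}.
\end{aligned}
\end{equation}
We write $t_n:=nT$ and call $I_n:=[t_n,t_{n+1}]$ a window.

\subsection{General properties}

Since $d_i\ge\phi(0)>0$, system \eqref{e-ODE} has unique Carath\'eodory solutions. All speeds are at most $1$, and the convex hull of the agents does not expand.

Suppose that two consecutive agents are at distance at least $1$ at some time. We call this a \textit{gap}. The hulls of its two sides do not expand, so the gap persists, and the two sides evolve as independent systems of the form \eqref{e-ODE}.

\begin{lemma}\label{l-seq}
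Let $Z_n\ge0$ be bounded, $b_n\ge0$, $q\in(0,1)$ and $L\in\mathbb N$. Consider the inequality
\begin{equation}\label{e-seq}
Z_n\le q\max_{|l-n|\le L}Z_l+b_n .
\end{equation}
(i) If it holds for all large $n$ and $\sum b_n<\infty$, then $\sum Z_n<\infty$.

\noindent(ii) If it holds with $b_n\le b$ for $|n-p|\le rL$, where $r\in\mathbb N$, then $Z_p\le q^r\sup Z+b/(1-q)$.
\end{lemma}
\begin{proof}
Iterating \eqref{e-seq} gives (ii). For (i), extend both sequences by zero and enlarge finitely many $b_n$, so that \eqref{e-seq} holds on $\mathbb Z$. Then $Z_n\le\sum_{r\ge0}q^r\max_{|l-n|\le rL}b_l$, and we sum over $n$.
\end{proof}

\subsection{Dynamics on the real line}

We write $\dot x_i=V_i^+-V_i^-$, where
\[
V_i^\pm:=\sum_jw_{ij}(x_j-x_i)_\pm,\qquad w_{ij}:=M_{ij}\phi_{ij}/d_i .
\]
Observe that $\sum_jw_{ij}\le1$. We extract clusters one at a time from the left, as in the usual proof for Krause's model \cite{BHT}. For a nonempty set $A$ of agents with complement $B$, define
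\[
\alpha:=\max_{a\in A}x_a,\quad y_i:=x_i-\alpha-1,\quad u:=\max_{i\in B}(y_i)_- .
\]
Thus $u$ measures how far $B$ enters the range of $A$.

\begin{definition}
The set $A$ is \textit{settled} if $\dot x_a$ is integrable on $[0,+\infty)$ for all $a\in A$, if $y_i\ge-1/2$ for $i\in B$ and large $t$, and if there is $a_0\in A$ with $\int_0^\infty M_{a_0i}(y_i)_-\,dt<\infty$ for all $i\in B$.
\end{definition}

\begin{lemma}\label{l-peel}
Assume \eqref{PE} with $T\le1/16$. Let $B\ne\emptyset$, and let $A$ be either empty, or settled with $u$ integrable. Then there is a nonempty $B_0\subset B$, whose agents have a common limit, such that $A\cup B_0$ is settled.
\end{lemma}
\begin{proof}
The contribution of $A$ to the velocities in $B$ is bounded by an integrable function $f$. The bounded function $m:=\min_Bx_i$ satisfies $\dot m\ge-f$, so $h:=f+|\dot m|$ is integrable. Set $h_n:=\int_{I_n}h$ and $z_j:=x_j-m$. For $j\in B$,
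\begin{equation}\label{e-z}
\dot z_j\ge-z_j+\sum_{l\in B}w_{jl}z_l-h .
\end{equation}
This is a perturbed form of the exponential barrier of \cite{ABR}. Take $i$ with $z_i(t_{n+1})=0$. Integrating \eqref{e-z} gives $\int_{I_n}w_{ij}z_j\le e^Th_n$ for all $j\in B$.

If $z_j\le3/4$ at some time of $I_n$, then $|x_i-x_j|\le7/8$ on $I_n$. By \eqref{PE}, we get $\min_{I_n}z_j\le C'h_n$ with $C'$ independent of $n$. Hence $z_j\ne3/4$ for large $t$. Let $B_0\neq\emptyset$ be the set of $j$ with $z_j<3/4$ for large $t$. For such $j$ and large $n$, \eqref{e-z} gives
\[
\max_{I_{n-1}}z_j\le e^{2T}(C'h_n+h_{n-1}+h_n).
\]
So $z_j$ is integrable and tends to zero.

For $j\in B_0$, the velocity $\dot x_j$ is then an integrable function plus the eventually nonnegative terms $w_{jl}(x_l-x_j)$, $l\in B\setminus B_0$. Since $x_j$ is bounded, these terms are integrable. Thus $\dot x_j$ and $M_{jl}\phi_{jl}$ are integrable. Finally, with $\alpha':=\max_{B_0}x_j$, we have $(1+\alpha'-x_l)_+\le\phi_{jl}/\kappa+\alpha'-x_j$ for large $t$, and $\alpha'-x_j$ is integrable.
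\end{proof}

\section{Proof of Theorem \ref{thm:ex}}\label{s-ex}

We first prove (b) by building small oscillations. We then insert a chain of agents to prove (a).

\subsection{Small oscillations}\label{s-small}

Fix $\eta\in(0,1/10)$ with $(1-10\eta)\rho_\gamma\ge\rho$, and an integer $p\ge1/\eta$. We divide the period $T$ into $p$ slots of length $h:=T/p$, and set
\[
F:=\frac1{\eta h},\qquad a:=1-\eta,\qquad b:=\frac{(1-\eta)\beta}{\phi(0)} .
\]
Let $C_1$ be a large constant, and then let $T$ be small. Let $N_R$ be the least multiple of $p$ that is at least
\[
1,\qquad C_1T^{-1}\log(1/T),\qquad C_1T^{-2}
\]
for $\gamma=1,2,3$ respectively. Let $N_A:=\lceil C_1N_RT^{-1}\log(1/T)\rceil$.

The positions and the weights are symmetric under a reflection. For a small $\sigma>0$, the left half consists of:
\begin{itemize}
\item $N_A$ \textit{anchors}, at rest at $0$;
\item $N_R$ \textit{runners} at $1-\sigma u_i(t)$, with $u_i\in[0,1]$, divided into $p$ teams of equal size;
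\item if $\gamma\ge2$, one \textit{helper} at $2-\sigma z(t)$, with $z\in[z_-,z_+]$.
\end{itemize}
The total number of agents is as required in (b). Here
\[
z_-:=\frac{aN_R}{bp},\qquad z_+:=1+\frac{N_RF}b .
\]
For $\gamma\ge2$ we have $1/\eta\le z_-<z_+$ and $z_+/z_-=O(1/T)$, uniformly in $C_1$. Put $z_*:=z_+$ if $\gamma=2$, and $z_*:=z_-$ if $\gamma=3$. The centre of the reflection is
\[
\begin{array}{lll}
(3-\sigma\Theta)/2,&\Theta:=2+F/b,&\text{if }\gamma=1,\\
(5-\sigma\Theta)/2,&\Theta:=N_Rz_*+2z_+,&\text{if }\gamma\ge2 .
\end{array}
\]

{\bf Nominal pulls.} The \textit{pull} of $j$ on $i$ is the quantity $\phi_{ij}|x_j-x_i|/(\sigma d_i)$. We define the \textit{nominal pull} between two runners of the same half as $a|u_j-u_i|/N_R$. For agents of adjacent groups at distance $1-\sigma s$, it is $bs$ divided by the size of the group of $i$. All other pulls vanish.

As $\sigma\to0$, $d_i$ tends to $\phi(0)$ times the size of the group of $i$. By (H2'), the ratio of a nonzero nominal pull to the true one tends to $1-\eta$, uniformly in the positions. We fix $\sigma$ so that it lies in $[1-2\eta,1]$. It is then enough to find weights for the nominal pulls: multiplying them by these ratios gives the same trajectory for \eqref{e-ODE}.

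The total nominal pull on a runner from the group on its right lies in $[F,F+2b]$ if $\gamma=1$ or $z=z_+$. It equals $a/p$ if $z=z_-$ and $u_i=0$. The helper is pulled to the left and to the right by
\begin{equation}\label{e-g}
\begin{aligned}
g_-&=b\textstyle\sum_i(z-u_i)\in bN_Rz\,[1-\eta,1],\\
g_+&=b(\Theta-2z)\in bN_Rz_*[1,1+\eta].
\end{aligned}
\end{equation}

{\bf The schedule.} A link with zero pull always has weight $1$. Any other link has weight $0$, unless it is used below. Slot $r$ starts with all $u_i=1$ and $z=z_+$. Team $r$ stays at $u=1$ throughout the slot, and we call its members \textit{sentinels}. The other runners move together. The slot has seven stages; for $\gamma=1$, stages 4--6 are omitted.
\begin{enumerate}
\item \textit{Pause A.} The runners give weight $1$ to the group on their right. They balance it with the anchors, whose available pull is $bN_A/N_R\ge F+2b$.
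\item The group on the right pulls the runners to $u=0$ at speed $F$.
\item \textit{Pause B.} The runners rest.
\item The reflected helper pulls the helper to $z_-$ at speed $bN_Rz_*$.
\item \textit{Pause C.} The runners give weight $1$ to the helper and to the sentinels. Both pulls equal $a/p$, so they cancel.
\item The runners pull the helper to $z_+$, with $\dot z=bN_Rz/2$.
\item The runners give weight $1$ to the sentinels and to the anchors. Then $\dot u=a(1-u)/p+bN_Au/N_R$, until $u=1$.
\end{enumerate}
During the pauses, the helper gives weight $\min\{1,g_+/g_-\}$ to all runners of its half and $\min\{1,g_-/g_+\}$ to the reflected helper. It is then at rest. By \eqref{e-g}, both weights are at least $1-2\eta$ when $z=z_*$.

With $\xi:=bN_A/N_R-a/p$, the four motions last at most
\[
\frac1F,\quad\frac{z_+}{bN_Rz_*},\quad\frac{2\log(z_+/z_-)}{bN_R},\quad\frac{\log(1+p\xi/a)}\xi .
\]
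For $C_1$ large and $T$ small, each motion that occurs lasts at most $\eta h$. We share the remaining time among pauses A, B, C in the proportions
\[
(\tfrac12,\tfrac12,0),\qquad(\tfrac13,\tfrac13,\tfrac13),\qquad(0,0,1)
\]
for $\gamma=1,2,3$ respectively. This defines a non-constant $T$-periodic solution with $T$-periodic weights.

{\bf The PE condition.} Fix a link. In at least $p-2$ slots, neither of its ends is a sentinel. In such a slot, its weight is at least $1-2\eta$:
\begin{itemize}
\item in pauses B and C, between an anchor and a runner, in both directions;
\item in pauses A and C, for a runner listening to the group on its right;
\item in pauses A and B if $\gamma=2$, and in pause C if $\gamma=3$, for the helper listening to a neighbour;
\item at all times, for the remaining links.
\end{itemize}
In each case this is at least a fraction $\rho_\gamma$ of the pauses. The integral of the true weight over a period is therefore at least
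\[
(1-2\eta)^3(1-4\eta)\rho_\gamma T\ge\rho T .
\]
This proves (b).

\subsection{Oscillations of any amplitude}

Condition \eqref{PE} with window $T/s$, $s\in\mathbb N$, implies \eqref{PE} with window $T$. We may thus assume that $T$ is small.

Take the example with $\gamma=3$, move its two halves apart, and insert single agents $c_0<\dots<c_{2\ell}$. The agent $c_0$ rests at $3-\sigma\Theta$, and $c_{2\ell}$ rests at the corresponding point of the right half. For the helper, $c_0$ replaces the reflected helper. Its nominal pull $b(\Theta-z)$ satisfies the bounds in \eqref{e-g}, so the schedule still works.

Set $r_0:=1-\sigma\Theta>3/4$. For $1\le l\le2\ell$, prescribe
\begin{multline*}
c_l-c_{l-1}=r_0-(r_0-\tfrac34)\big[\psi(l/\ell)\cos^2\omega t\\
+\psi(l/\ell-1)\sin^2\omega t\big].
\end{multline*}
These distances lie in $[3/4,r_0]$ and have a constant sum. Each $c_l$ is in the range of its two neighbours only.

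For $\sigma$ small, the value of $r\phi(r)$ at the distance between the helper and $c_0$ lies in $r_0\phi(r_0)[1-2\eta,1+2\eta]$. Moreover, $\log(r\phi(r))$ is uniformly continuous on $[3/4,r_0]$. So, for $\ell$ large, the smaller of the two opposite pulls on each $c_l$ is at least $1-3\eta$ times the larger one, and it is bounded away from zero. Every sufficiently small velocity of $c_l$ is then obtained with weights in $[1-4\eta,1]\subset[\rho,1]$.

We choose $\omega=\pi/(sT)$ with $s$ a large integer. The solution is periodic, and $c_\ell$ sweeps a segment of length $(r_0-3/4)\sum_l\psi(l/\ell)$. This tends to infinity with $\ell$, which proves (a).

\section{Proof of Theorem \ref{thm:low}}\label{s-low}

By induction on $N$, we may assume that no gap ever forms. By Lemma \ref{l-peel}, it is enough to prove that
\begin{equation}\label{e-goal}
A\text{ settled},\ B\ne\emptyset\quad\Longrightarrow\quad\int_0^\infty u\,dt<\infty .
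\end{equation}
Indeed, all agents then converge. Since $u$ is Lipschitz, \eqref{e-goal} also gives $u\to0$, so distinct limits are at distance at least $1$.

We fix such a set $A$. Unless stated otherwise, agents belong to $B$, and $t$ and $n$ are large. We have $\dot y_i=V_i^+-V_i^--\dot\alpha$ and $|\dot y_i|\le2$. Since there is no gap, $u>0$.

{\bf Conventions.} The constants $C$, and those implicit in $\lesssim$, depend only on $\phi,\rho$. We will choose a small $\delta=\delta(\phi,\rho)$, and then $c$ much smaller than $\delta$. The assumption $N\le cT^{-\gamma}$ gives $NT^3\le c$, and makes $T$ as small as needed.

We denote by $o_n$ any nonnegative summable sequence, which may depend on $N$, $T$ and the solution. For a sequence $Z_n$ we write $\bar Z_n:=\max_{|l-n|\le L}Z_l$, where $L$ is an absolute constant. Both $o_n$ and $L$ may increase from line to line.

\subsection{Estimates near the settled agents}

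Define
\[
R:=\sum_j\psi(y_j),\qquad R':=\sum_j\psi(y_j-1).
\]
They measure the forces available at the points $y=0$ and $y=1$, directed to the right. Let $U_n,P_n,Q_n$ be the maxima of $u,R,R'$ on $I_n$. Put $\theta:=(\gamma\rho-\gamma+1)/3>0$, and define the summable sequences
\[
e_n:=\int_{I_n}\!\Big(|\dot\alpha|+\sum_iM_{a_0i}(y_i)_-\Big),\quad\omega_n:=\frac{e_n}{\theta T}+2^{-n}.
\]
By \eqref{PE} and Markov's inequality, for each $i$ the set
\begin{equation}\label{e-Ei}
E_i:=\{t\in I_n:y_i>-\omega_n\}
\end{equation}
has measure at least $(\rho-\theta)T$. In particular, $U_n\le3T$.

We call a pair $(n_0,n_1)$ \textit{admissible} on a time interval $J$ if, at all times of $J$,
\begin{gather*}
\#\{y_j\le0.4\}\le n_0\le\#\{y_j\le0.6\},\\
\#\{0.6\le y_j\le1.5\}\le n_1\le\#\{0.4\le y_j\le1.8\}.
\end{gather*}
Note that $n_0\ge1$. In this subsection and the next one, we fix such a pair and consider windows in $J$ at distance at least $1/200$ from its endpoints. The sequences $o_n$ will not depend on $J$ or on the pair.

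\begin{lemma}\label{l-V}
The following bounds hold on $J$.

(a) $V_i^-\le y_i+u+CN(y_i)_-/n_0$.

(b) If $y_i\le0$, then $V_i^+\lesssim R/n_0+u$.

(c) If $y_i=1-s$ with $0\le s\le0.15$, then
\[
V_i^-\lesssim(R+n_0s)/n_1+s,\qquad V_i^+\lesssim R'/n_1+s .
\]

(d) If $y_i=1+s$, $s\ge0$ and $n_1\ge1$, then $V_i^-\lesssim R/n_1+s$.

(e) If $y_i=2-s$ with $0\le s\le0.15$, then $d_iV_i^-\lesssim R'+n_1s$.
\end{lemma}
\begin{proof}
The number of agents within distance $0.98$ of $i$ is $\lesssim d_i$. Hence $d_i\gtrsim n_0$ if $y_i\le0$, and $d_i\gtrsim n_1$ if $|y_i-1|\le0.15$. In (a), the agents of $B$ contribute at most $y_i+u$, while $\phi_{ia}\le K(y_i)_-$ for $a\in A$.

The other bounds follow from \eqref{e-phi} and \eqref{e-tent}. We apply \eqref{e-tent} to $\psi(y_j+|y_i|)$ in (b), to $\psi(y_j+s)$ and $\psi(y_j-1+s)$ in (c), to $\psi(y_j-s)$ in (d), and to $\psi(y_j-1+s)$ in (e). The number of nonzero indicators is at most $n_0+Cd_i$ in the first bound of (c), at most $n_1$ in (e), and at most $Cd_i$ otherwise. For $s>0.15$, (d) is trivial.
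\end{proof}

Each agent has $y_i>-\omega_l$ at some time of every window $I_l$. Integrating (a) from the previous window, or (b) up to the next one, we get
\begin{align}
U_n&\lesssim(NT/n_0)\,\bar U_n+o_n,\label{e-U1}\\
U_n&\lesssim T(\bar P_n/n_0+\bar U_n)+o_n.\label{e-U2}
\end{align}
By \eqref{e-U2}, there is $\varepsilon=\varepsilon(\phi,\rho)\in(0,1)$ such that
\begin{equation}\label{e-Z}
\begin{gathered}
Z_n:=\max\{P_n,\varepsilon n_0U_n/T\}\\
\text{satisfies}\quad\varepsilon n_0U_n/T\le\tfrac12\bar Z_n+o_n .
\end{gathered}
\end{equation}

The next lemma says that, for $\rho>1/2$, only a small part of $R$ can be present during a whole window.

\begin{lemma}\label{l-first}
Let $\gamma\ge2$ and $\chi:=T+NT^3/n_0$. There are numbers $s_j^n$, with $\sum_js_j^n\lesssim\chi Z_n+o_n$, such that
\begin{equation}\label{e-sj}
|\{t\in I_n:\psi(y_j)<s_j^n\}|\ge(2\rho-1-2\theta)T>0 .
\end{equation}
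Moreover, on $I_n$,
\begin{equation}\label{e-near}
\sum_{j:\,y_j\le0.9}(y_j)_+\lesssim\chi\bar Z_n+o_n,
\end{equation}
and
\begin{equation}\label{e-P}
P_n\lesssim\chi\bar Z_n+T\min\Big\{n_1,\frac{n_0}{n_1}\bar P_n,\bar Q_n\Big\}+o_n,
\end{equation}
where the minimum is $0$ if $n_1=0$.
\end{lemma}
\begin{proof}
Take $i$ with $y_i(t_{n+1})<0$. Lemma \ref{l-V}(a) gives $y_i\le2(TU_n+e_n)$ on $I_n$. It also gives $V_i^-\lesssim U_n+o_n$ on the set $E_i$ of \eqref{e-Ei}. The integral $\int_{E_i}\dot y_i$ is the increment of $\max\{y_i,-\omega_n\}$, so it is at most $\omega_n$. Hence
\[
\int_{E_i}V_i^+\lesssim TU_n+o_n .
\]
On $E_i$, \eqref{e-phi} and \eqref{e-tent} give
\begin{gather*}
\sum_jM_{ij}\psi(y_j)\lesssim d_i\big(V_i^++(y_i)_+\big)+o_n,\\
d_i\lesssim n_0+P_n+N|y_i| .
\end{gather*}
Define $s_j^n:=(\theta T)^{-1}\int_{E_i}M_{ij}\psi(y_j)+2^{-n}$. Since $U_n\le3T$,
\[
\sum_js_j^n\lesssim U_n(n_0+P_n+NTU_n)+o_n\lesssim\chi Z_n+o_n .
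\]
By \eqref{PE}, $\int_{E_i}M_{ij}\ge(2\rho-1-\theta)T$. Markov's inequality then gives \eqref{e-sj}.

Now fix $t\in I_n$. If $y_j(t)\in[0.1,0.9]$, then $s_j^n\ge0.05$. At most $n_0$ agents have $y_j(t)\in(0,0.1)$. For them, \eqref{e-sj} in the next window and Lemma \ref{l-V}(a) give $y_j(t)\lesssim s_j^{n+1}+T\bar U_n+o_n$. This proves \eqref{e-near}.

At most $n_1$ agents have $y_j(t)\in(0.9,1)$. For them, we compare $1-y_j(t)$ with the value of $\psi(y_j)$ at a time given by \eqref{e-sj}, and we sum over $j$. The bound $|\dot y_j|\le2$ gives the first entry of the minimum in \eqref{e-P}. The bound on $V_j^-$ in Lemma \ref{l-V}(c), integrated from $I_{n-1}$, gives the second. The bound on $V_j^+$, integrated up to $I_{n+1}$, gives the third.
\end{proof}

Since $\chi$ is small, \eqref{e-U1}, \eqref{e-Z} and \eqref{e-P} provide a constant $\Lambda=\Lambda(\phi,\rho)\ge1$ such that
\begin{align}
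U_n&\le\tfrac12\bar U_n+o_n&&\text{if }n_0\ge\Lambda NT,\label{e-c1}\\
Z_n&\le\tfrac12\bar Z_n+o_n&&\text{if }n_1=0\text{ or }n_1\ge\Lambda Tn_0.\label{e-c2}
\end{align}

\subsection{Estimates for $\rho>2/3$}

In this subsection $\gamma=3$, and windows are at distance at least $1/90$ from the endpoints of $J$. We set $k:=\delta T^{-2}\ge\Lambda NT$ and assume
\begin{equation}\label{e-small}
n_0\le k,\qquad1\le n_1\le\Lambda Tn_0 .
\end{equation}
Then $\chi\lesssim T$ and $n_1\lesssim\delta/T$. By \eqref{e-Z} and \eqref{e-P}, we have $Z_n\le\frac12\bar Z_n+Cn_1T+o_n$. We apply Lemma \ref{l-seq}(ii) with $r\gtrsim1/T$ and $\sup Z\le3N$, and obtain $Z_n\lesssim n_1T$.

\begin{lemma}\label{l-helper}
There is a positive sequence $\zeta_n=\bar Z_n+o_n$, with $\zeta_n\lesssim n_1T$ and $e_n\le T^{10}\zeta_n$, for which the following holds. No agent lies in $(CT\zeta_n,0.9]$ during $I_n$. Moreover, there are an agent $i$ and a set $E\subset I_n$ such that $|y_i-1|\lesssim T\zeta_n$ on $E$,
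\begin{equation}\label{e-helper}
\int_EV_i^+\lesssim\frac{\delta\zeta_n}{n_1},\qquad\int_EM_{ij}\ge\theta T\quad\forall j .
\end{equation}
On $E$, the agents with $y_j\le1.5$ contribute $\lesssim n_1$ to $d_i$.
\end{lemma}
\begin{proof}
Choose $\zeta_n$ and $X=CT\zeta_n$ so that $X$ bounds all $s_j^n$ and the sum in \eqref{e-near}. Then $X\lesssim T$, and no agent lies in $(X,0.9]$. Since $n_1\ge1$, some agent has $y_j>0.9$. Let $i$ be the leftmost one at time $t_{n+1}$. As there is no gap, $y_i(t_{n+1})<1+X$. Lemma \ref{l-V}(d) then gives $y_i-1\lesssim T\zeta_n$ on $I_n$.

Let $E:=\{t\in I_n:y_i>1-X\}$. By \eqref{e-sj} and \eqref{PE}, $\int_EM_{ij}\ge(3\rho-2-2\theta)T=\theta T$. On $E$, Lemma \ref{l-V}(c),(d) give $V_i^-\lesssim kT\zeta_n/n_1$. Since $\int_E\dot y_i\le2X$ and $T\lesssim\delta/n_1$, \eqref{e-helper} follows.

Finally, the agents with $y_j\le X$ contribute $\lesssim n_0X\lesssim n_1$ to $d_i$ on $E$, and at most $n_1$ agents lie in $(0.9,1.5]$.
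\end{proof}

\begin{lemma}\label{l-light}
Assume also that $\#\{0.6\le y_j\le2.4\}\le2k$ on $J$. Then $W_n:=\max\{Z_n,TQ_n/\sqrt\delta\}$ satisfies
\begin{equation}\label{e-c3}
W_n\le\tfrac12\bar W_n+o_n .
\end{equation}
\end{lemma}
\begin{proof}
Take $i,E$ from Lemma \ref{l-helper}. On $E$ we have
\begin{gather*}
d_i\lesssim n_1+Q_n+kT\zeta_n\lesssim n_1+Q_n,\\
\sum_jM_{ij}\psi(y_j-1)\lesssim d_iV_i^++kT\zeta_n .
\end{gather*}
Let $r_j^n:=\min_{I_n}\psi(y_j-1)$. Integrating over $E$ and using $\zeta_n\lesssim n_1T$, we find
\[
\sum_jr_j^n\lesssim\delta\zeta_n/T+\delta Q_n .
\]

Fix $t\in I_n$. If $y_j(t)\in[1.1,1.9]$, then $r_j^n\ge0.05$. At most $n_1$ agents have $y_j(t)\in(1,1.1)$, and Lemma \ref{l-V}(d) gives $y_j(t)-1\lesssim r_j^{n+1}+T\bar P_n/n_1+o_n$ for them.

The agents with $y_j(t)\in(1.9,2)$ stay close to each other on $I_{n-1}\cup I_n$, so the sum of their $1/d_j$ is $\lesssim1$. By Lemma \ref{l-V}(e), their contribution to $R'(t)$ is at most $\sum_jr_j^{n-1}+CTn_1\bar Q_n+o_n$. Altogether,
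\[
Q_n\lesssim\delta\bar Z_n/T+\delta\bar Q_n+o_n .
\]
By \eqref{e-P}, we also have $P_n\lesssim T\bar Z_n+T\bar Q_n+o_n$. Together with \eqref{e-Z}, these give \eqref{e-c3} for $\delta$ small.
\end{proof}

\subsection{Proof when the group sizes stabilize}

The inequalities above depend on the sizes of the groups, which may vary in time. The next lemma allows us to keep them fixed.

\begin{lemma}\label{l-freeze}
Let $\ell\in\{0,1,2\}$ and $\tau:=T^{10}$. Assume that, on $I_n$, every agent with $y_j\le\ell$ is within $\tau$ of an integer. Then no agent lies in $[\ell+0.2,\ell+0.8]$ during $I_n$.
\end{lemma}
\begin{proof}
Suppose that $j$ does. Let $i$ be the leftmost agent with $y_i(t_{n+1})>\ell-1/2$. As there is no gap, $y_i(t_{n+1})<\ell+\tau$. On $I_n$ we have $y_i\ge\ell-\tau$ and $V_i^-\lesssim N\tau+|y_i-\ell|$. Since $e_n\le\tau$ for large $n$, this gives $|y_i-\ell|\lesssim N\tau$, and then $\int_{I_n}V_i^+\lesssim N\tau$. But \eqref{PE} for $M_{ij}$ gives $\int_{I_n}V_i^+\gtrsim T/N$. This contradicts $N^2\tau\le T^4$.
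\end{proof}

Let $\nu_0(t),\nu_1(t),\nu_2(t)$ count the agents with $y_j(t)$ in
\[
(-\infty,\tfrac12],\qquad(\tfrac12,\tfrac74],\qquad(\tfrac74,\tfrac52]
\]
respectively. The pair $(\nu_0(t),\nu_1(t))$ is admissible on the interval $[t-\frac1{40},t+\frac1{40}]$. At a large time $t$, consider the following cases.

\noindent{\bf Case 1.} $\nu_0\ge\Lambda NT$.

\noindent{\bf Case 2.} $\nu_1=0$ or $\nu_1\ge\Lambda T\nu_0$.

\noindent{\bf Case 3.} $\gamma=3$, Cases 1 and 2 fail, and $\nu_2\le k$.

In these cases \eqref{e-c1}, \eqref{e-c2}, \eqref{e-c3} respectively hold for all windows within $1/100$ of $t$. We apply Lemma \ref{l-seq}(ii) with $r\gtrsim1/T$. On the windows meeting $[t,t+T]$, we get $u\le\tau$ in Case 1, $u,R\le\tau$ in Case 2, and $u,R,R'\le\tau$ in Case 3.

By Lemma \ref{l-freeze}, the counts that define the case are constant on $[t,t+T]$. By induction, they are constant on $[t,+\infty)$. The corresponding inequality then holds for all large $n$, with a fixed $n_0$. Lemma \ref{l-seq}(i) gives $\sum U_n<\infty$, and \eqref{e-goal} follows.

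If $\gamma=1$, Case 1 always holds. If $\gamma=2$ and Case 1 fails, then $\Lambda T\nu_0<\Lambda^2c<1$, so Case 2 holds. This proves the theorem for $\gamma\le2$.

\subsection{Proof in the remaining case}

It remains to consider $\gamma=3$ when, for all large $t$,
\[
\nu_0<\Lambda NT,\qquad1\le\nu_1<\Lambda T\nu_0,\qquad\nu_2>k .
\]
The difficulty is that a large group near $y=2$ can slow down the agent of Lemma \ref{l-helper}, by increasing $d_i$. We use the fact that this group also attracts the agents lying between them.

By Lemma \ref{l-helper}, no agent lies in $(CT,0.9]$. Hence $\nu_0=:n_0$ is constant.

Suppose that $y_i(t_n)\in[1.55,1.65]$. On $I_n$ we then have $k\lesssim d_i\lesssim N$ and $V_i^-\lesssim\nu_1/k\lesssim T$. Also, $\int_{I_n}V_i^+\gtrsim Tk/N\ge\delta T^2/c$. Hence $y_i(t_{n+1})\ge y_i(t_n)+T^2$. It follows that the sets
\[
G:=\{j:0.9<y_j\le1.56\},\qquad G':=\{j:y_j\ge1.64\}
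\]
are eventually constant and contain all agents with $y_j>0.9$.

Set $n_1:=\#G$, which is positive because there is no gap. The pair $(n_0,n_1)$ is admissible on a half-line and satisfies \eqref{e-small}. Define
\[
Y:=\sum_{j\in G}(y_j-1)_+,\qquad D:=\max_{j\in G'}(2-y_j)_+,
\]
and let $Y_n,D_n$ be their maxima on $I_n$. An agent $j\in G'$ with $y_j\le5/2$ has $d_j\gtrsim k$. Therefore
\begin{equation}\label{e-V6}
V_j^-\le y_j-\min_{l\in G'}y_l+C(Y/k+TD).
\end{equation}

{\bf Claim 1.} There are $c_0,C_0>0$, depending only on $\phi,\rho$, such that $D_{n+1}\le(1-c_0T)D^*$, where
\[
D^*:=\max\{\bar D_n,\ C_0(T\bar\zeta_n+\bar Y_n/k)\}.
\]

Note that $D^*\le0.36$. By \eqref{e-V6}, an agent of $G'$ moves to the left by at most $CTD^*$ in a window, while it is in $\{y\le2\}$. Let $m>k$ be the number of $j\in G'$ with $y_j(t_n)\le5/2$.

Suppose that at least half of them have $y_j(t_n)\le2-D^*/2$. These agents then satisfy $y_j\le2-D^*/4$ on $I_{n-1}$. Take $i,E$ from Lemma \ref{l-helper} for that window. For $C_0$ large, on $E$ we have $|y_i-1|\le D^*/8$ and $d_i\lesssim n_1+mD^*$. Hence
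\[
\int_EV_i^+\gtrsim\frac{TmD^*}{n_1+mD^*}\gtrsim\min\Big\{T,\frac{C_0\delta\zeta_{n-1}}{n_1}\Big\}.
\]
Since $\zeta_{n-1}\lesssim n_1T$, this contradicts \eqref{e-helper} for $C_0$ large and $\delta$ small.

So at least $m/2$ agents stay in $[2-0.6D^*,2.51]$ during $I_n$. Let $j$ be a leftmost agent of $G'$ at time $t_{n+1}$, and set $v:=y_j-2+D^*\ge0$. We show that $v(t_{n+1})\gtrsim TD^*$. This is clear if $v\ge0.3D^*$ at some time of $I_n$.

Otherwise, let $b$ be the sum of $\min_{I_n}\phi_{jl}$ over the agents with $y_l(t_n)>5/2$. By (H1), $d_j\lesssim n_1+m+b+NT\lesssim m+b$ on $I_n$. Then \eqref{PE} gives
\[
\int_{I_n}V_j^+\gtrsim T\,\frac{mD^*+b}{m+b}\ge TD^* .
\]
By \eqref{e-V6},
\[
\dot v\ge-v+V_j^+-C(C_0^{-1}+T)D^*-|\dot\alpha| .
\]
Integrating gives $v(t_{n+1})\gtrsim TD^*$ for $C_0$ large. During $I_{n+1}$, \eqref{e-V6} shows that $\min_{G'}y_l$ decreases by at most $CT(C_0^{-1}+T)D^*$. This proves Claim 1.

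Since $Y\le n_1$ and $T\zeta_n\lesssim n_1T^2\le n_1/k$, taking upper limits in Claim 1 gives, for large $n$,
\begin{equation}\label{e-D}
kD_n\lesssim n_1 .
\end{equation}
We now redefine
\[
W_n:=\max\Big\{Z_n,\ \frac{TY_n}{\sqrt\delta},\ \frac{\sqrt\delta D_n}{2C_0T}\Big\}.
\]
For a given $n$, let $W^*$ be the maximum of $W_l$ and $\zeta_l$ over $|l-n|\le3T^{-2}$. Put $Y^*:=\sqrt\delta\,W^*/T$.

{\bf Claim 2.} It holds $Y_n\le Y^*/2$.

Suppose that $Y(t)>Y^*/2$ for some $t\in I_n$. Set
\begin{gather*}
z_l:=y_l-1,\qquad w:=Y^*/(4n_1),\\
H:=\{l\in G:z_l(t)\ge w\}.
\end{gather*}
Then $\sum_Hz_l(t)>Y^*/4$ and $w\gtrsim W^*/\sqrt\delta$. On the windows that define $W^*$, we have $R\le w$ and $D+Y/k\lesssim Tw$. By Lemma \ref{l-V}(d), as long as $z_l\ge w/2$,
\begin{equation}\label{e-slow}
\dot z_l\ge-Cz_l-|\dot\alpha| .
\end{equation}
In particular, $z_l(t_{n+1})\ge0.9z_l(t)$ for $l\in H$. We prove by induction on $p$, for $n<p\le n+2T^{-2}$, that
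\begin{equation}\label{e-grow}
z_l(t_{p+1})\ge(1+T^2)z_l(t_p)\qquad\forall l\in H .
\end{equation}
After the last step, $\sum_Hz_l>Y^*$. This contradicts the definition of $W^*$, and so proves the claim.

By the induction hypothesis and \eqref{e-slow}, $z_l\ge0.8z_l(t)$ on $I_p\cup I_{p+1}$ for $l\in H$. Take $i,E$ from Lemma \ref{l-helper} for $I_{p+1}$. Suppose that, at each time of $E$, fewer than $k$ agents of $G'$ are in the range of $i$. Then \eqref{e-D} gives $d_i\lesssim n_1+k(D+T\zeta_{p+1})\lesssim n_1$ on $E$. The agents of $H$ then yield
\[
\int_EV_i^+\gtrsim TY^*/n_1=\sqrt\delta\,W^*/n_1,
\]
which contradicts \eqref{e-helper} for $\delta$ small.

Hence at least $k$ agents of $G'$ have $y_j\le2+w/8$ at some time of $I_{p+1}$. By \eqref{e-V6}, they satisfy $y_j\le2+w/4$ on all of $I_p$.

Fix $l\in H$ and put $z:=z_l(t_p)\ge0.9w$. If $z_l\ge2z$ at some time of $I_p$, then \eqref{e-slow} gives \eqref{e-grow}. Otherwise $z_l\in[0.9z,2z]$ on $I_p$, and the distance from $l$ to each of the agents just found lies in $[0.08,1-z/2]$. By \eqref{e-phi} and \eqref{e-tent},
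\begin{gather*}
n_1+kz\lesssim d_l\lesssim n_1+Nz,\\
d_lV_l^-\lesssim R+n_1z\lesssim n_1z .
\end{gather*}
Therefore
\[
\int_{I_p}V_l^+\gtrsim\frac{Tkz}{n_1+Nz},\qquad\int_{I_p}V_l^-\lesssim\frac{Tn_1z}{n_1+kz}.
\]
The ratio of the second bound to the first is at most $n_1N/k^2\le\Lambda c/\delta$. The first bound is at least $\delta T^2z/(2c)$, while $e_p\le T^{10}w$. Since $c/\delta$ is small, \eqref{e-grow} follows. This proves Claim 2.

We finally bound $P_n$. An agent at $y_j=1-s$, with $D<s\le0.1$, is out of the range of $G'$. So it satisfies $V_j^+\lesssim Y/n_1+s$. Integrating up to $I_{n+1}$, as in the proof of \eqref{e-P}, we get
\[
P_n\lesssim T\bar Z_n+n_1\bar D_n+T\bar Y_n+o_n\lesssim\sqrt\delta\,\bar W_n+o_n .
\]
Together with \eqref{e-Z} and Claims 1 and 2, this gives
\[
W_n\le(1-c_0T)\max_{|l-n|\le4T^{-2}}W_l+o_n .
\]
By Lemma \ref{l-seq}(i), $\sum W_n<\infty$. Hence $\sum U_n<\infty$, which proves \eqref{e-goal} and Theorem \ref{thm:low}.

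\section{Conclusions and future directions}\label{s-end}

With rescaled weights and a positive influence function, any level of service gives consensus for any number of agents \cite{ABR}. Under (H1) and (H2'), only perfect service guarantees clustering for any number of agents. On the line, the number of agents that a short window can protect grows like $T^{-1}$, $T^{-2}$ or $T^{-3}$, up to logarithms, with transitions at $\rho=1/2$ and $\rho=2/3$.

Several questions remain. At $\rho=1/2$ our results only place the exponent in $[1,2]$, and at $\rho=2/3$ only in $[2,3]$. The logarithmic factors are not determined. Finally, Theorem \ref{thm:low} relies on the order of the line. The projection argument of \cite{ABR} does not extend it to $\R^d$, since agents with close projections may be out of range. For $d\ge2$ we have only proved upper bounds on the critical number of agents.

\begin{thebibliography}{99}
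\bibitem{HK} R. Hegselmann and U. Krause, ``Opinion dynamics and bounded confidence: models, analysis and simulation,'' \textit{J. Artif. Soc. Soc. Simul.}, vol. 5, no. 3, 2002.
\bibitem{MT14} S. Motsch and E. Tadmor, ``Heterophilious dynamics enhances consensus,'' \textit{SIAM Review}, vol. 56, 2014.
\bibitem{MT11} S. Motsch and E. Tadmor, ``A new model for self-organized dynamics and its flocking behavior,'' \textit{J. Stat. Phys.}, vol. 144, 2011.
\bibitem{ABR} F. Ancona, M. Bentaibi, and F. Rossi, ``Consensus under persistence excitation,'' arXiv:2403.07549, 2024.
\bibitem{ABR2} F. Ancona, M. Bentaibi, and F. Rossi, ``Consensus and flocking under communication failure,'' arXiv:2407.10306, 2024.
\bibitem{ABR3} F. Ancona, M. Bentaibi, and F. Rossi, ``Exponential convergence of multiagent systems with lack of connection,'' arXiv:2510.11334, 2025.
\bibitem{BCGR} M. Bentaibi, L. Caravenna, J.-P. A. Gauthier, and F. Rossi, ``Consensus in multiagent systems under communication failure,'' arXiv:2410.10486, 2024.
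\bibitem{CCP} C. Cicolani, E. Continelli, and C. Pignotti, ``Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs,'' arXiv:2608.27263, 2026.
\bibitem{HT} J. M. Hendrickx and J. N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' \textit{IEEE Trans. Automat. Control}, vol. 58, 2013.
\bibitem{JM} P.-E. Jabin and S. Motsch, ``Clustering and asymptotic behavior in opinion formation,'' \textit{J. Differential Equations}, vol. 257, 2014.
\bibitem{MH} S. Martin and J. M. Hendrickx, ``Continuous-time consensus under non-instantaneous reciprocity,'' \textit{IEEE Trans. Automat. Control}, vol. 61, 2016.
\bibitem{Moreau} L. Moreau, ``Stability of multiagent systems with time-dependent communication links,'' \textit{IEEE Trans. Automat. Control}, vol. 50, 2005.
\bibitem{ET} S. R. Etesami and B. Touri, ``Heterogeneous Hegselmann--Krause dynamics need not converge,'' arXiv:2610.20783, 2026.
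\bibitem{HOW} P. Hegarty, D. Ognissanti, and E. Wedin, ``Non-convergence in heterogeneous Hegselmann--Krause dynamics: the bounded influence model,'' arXiv:2610.37246, 2026.
\bibitem{BHT} V. D. Blondel, J. M. Hendrickx, and J. N. Tsitsiklis, ``On Krause's multi-agent consensus model with state-dependent connectivity,'' \textit{IEEE Trans. Automat. Control}, vol. 54, 2009.
\end{thebibliography}

\end{document}
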